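# The critical Hellinger radius for efficient estimation in semiparametric location models

Claude

*Autonomous unpublished manuscript*

**Summary.** Park (1991) constructed semiparametric estimators which remain efficient over Hellinger balls of radius $O(n^{-1/2})$. We determine how much larger the balls can be in the symmetric location model, uniformly over error densities whose square roots lie in a Sobolev ball of order $s>1$ and whose moments of order $m\ge4$ are bounded. For densities supported on a fixed interval, the critical radius is $n^{-1/2}(n\log n)^{(s-1)/(2s+1)}$ if $s<3/2$, $n^{-s/(4s-2)}$ if $3/2\le s<5/2$, and $n^{-5/16}$ if $s>5/2$, with a logarithmic correction at $5/2$. Knowledge of the error density enlarges the radius in the first range only. The same radii hold for the two sample shift model and for regression on one bounded covariate. We also show that finite Fisher information alone permits no improvement of Park's radius, and that adaptation to $s$ is in general impossible.

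## 1. Introduction

An adaptive estimator of a center of symmetry does as well, asymptotically, as a statistician who knows the error density [Stone (1975), Beran (1978), Bickel (1982)]. Park (1991) proved that this survives a small misspecification. Suppose the observations have a density $q$ within Hellinger distance $cn^{-1/2}$ of a model density $f$. Then his estimator, centered at the parameter value $\theta_f(q)$ which best fits $q$ to first order, has the efficient normal limit uniformly in $q$. He pointed out that a deterministic truncation makes his estimator fail on more slowly shrinking balls, and left open whether the difficulty lies with the estimator or with the problem.

We ask for the largest radius at which *any* estimator can have this property, and whether ignorance of the error density reduces that radius. For Sobolev classes with at least four moments we answer both questions exactly, logarithms included. Above an explicit smoothness level, an adaptive estimator tolerates as much misspecification as one which knows the density. Below that level it tolerates polynomially less, although the two problems have the same information bound.

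The closest earlier results concern radius $n^{-1/2}$. Besides Park (1991), see Beran (1981) and Rieder (1994) for parametric models and Kitamura et al. (2013) for moment restrictions. Recent finite sample work on adaptive location estimation [Gupta et al. (2023), Compton and Valiant (2025), Wang and Gao (2026)] compares known and unknown shapes when the model is correct. We know of no earlier determination of the critical radius in a semiparametric model.

The replacement of $n$ by $n\log n$ is familiar from the estimation of nonsmooth functionals [Valiant and Valiant (2011), Wu and Yang (2019), Han et al. (2020)], and we borrow two ideas from that subject. Our bias correction is a relative of the smoothed Good–Toulmin estimator of Orlitsky et al. (2016). One of our lower bounds uses moment matching [Lepski et al. (1999)], with Chebyshev polynomials and a change of measure as in Wu and Yang (2019).

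Section 2 states the main results. Section 3 reduces their positive part to three conditions on a score estimator. Section 4 constructs such estimators and takes up Park's other two examples. The remaining proofs occupy Sects. 5–7.

## 2. The critical radius

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and put $H(p,q)=\|p^{1/2}-q^{1/2}\|$. Let $\|u\|_s^2=\int(1+\xi^2)^s|\mathcal Fu(\xi)|^2d\xi$, where $\mathcal F$ is the unitary Fourier transform.

For a symmetric density $g$ with finite Fisher information put
$$u=g^{1/2},\qquad \ell=-2u'/u,\qquad I=I(g)=4\|u'\|^2,$$
with $\ell=0$ where $u=0$, and let $G$ be the corresponding probability measure. For $f=g(\cdot-\theta)$, Park's functional is
$$\theta_f(q)=\theta-4I^{-1}\langle u'(\cdot-\theta),\,q^{1/2}-f^{1/2}\rangle .\tag{2.1}$$
The term $f^{1/2}$ may be omitted, since $\langle u',u\rangle=0$.

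Let $X_1,\dots,X_n$ be i.i.d. We call estimators $\hat\theta_n$, possibly randomized, *efficient at radius $r_n$ over a class $\mathcal G$* if
$$\{nI(g_n)\}^{1/2}\{\hat\theta_n-\theta_{f_n}(q_n)\}\Rightarrow N(0,1)\quad\text{under }q_n\tag{2.2}$$
for all sequences $f_n=g_n(\cdot-\theta_n)$ with $g_n\in\mathcal G$ and all densities $q_n$ with $H(q_n,f_n)\le r_n$. When $n^{1/2}r_n\to\infty$, such estimators attain Park's minimax bound for bounded subconvex losses on these larger balls. We say that *$g$ is known* if $\hat\theta_n$ may depend on $g_n$.

For $s>1$ and $4\le m\le\infty$, let $\mathcal G(s,m,B)$ consist of the symmetric densities with
$$\|u\|_s\le B,\qquad \Big(\int|x|^mg\Big)^{1/m}\le B.\tag{2.3}$$
For $m=\infty$ the second condition means that $g$ is supported in $[-B,B]$. Throughout, $B$ exceeds a constant $B_0(s,m)$ large enough to accommodate the examples of Sect. 6. By (2.3) and the information inequality, $B^{-2}\le I\le4B^2$. Constants implied by $\lesssim$ and $\asymp$ are uniform over the class.

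Put $d=2s+1+2s/m$ and $s_m=3m/(2m-2)$, with $s_\infty=3/2$. Then $s_m\le2$, and $s<s_m$ is equivalent to $d>4s-2$. Define
$$\rho_n^0=\begin{cases}n^{-s/(4s-2)},&1<s<5/2,\\ n^{-5/16}(\log n)^{-1/8},&s=5/2,\\ n^{-5/16},&s>5/2,\end{cases}\qquad
\rho_n=\begin{cases}n^{-1/2}(n\log n)^{(s-1)/d},&s<s_m,\\ \rho_n^0,&s\ge s_m.\end{cases}$$

**Theorem 2.1.** *Let $s>1$, $4\le m\le\infty$, $B\ge B_0(s,m)$ and $r_n>0$.*

(a) *If $g$ is known, estimators efficient at radius $r_n$ over $\mathcal G(s,m,B)$ exist if and only if $r_n=o(\rho_n^0)$.*

(b) *If $g$ is unknown, they exist if and only if $r_n=o(\rho_n)$.*

*In either case, if the ratio of $r_n$ to the critical radius is unbounded, no estimators make the left side of (2.2) tight along all the sequences considered there.*

*Remark.* The theorem does not depend on the linearization in (2.1). It remains true if $\theta_f(q)$ is replaced by a minimizer of $\tau\mapsto H(q,g(\cdot-\tau))$, the parameter of Beran (1977). See the end of Sect. 5.1.

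The exponents of both radii tend to $-1/2$ as $s\downarrow1$. Park's location example assumes only finite information, and under that assumption his radius cannot be improved.

**Theorem 2.2.** *For every sequence $c_n\to\infty$ there is a fixed symmetric density $g$ with finite information such that, even if $g$ is known, no estimators make $n^{1/2}\{\hat\theta_n-\theta_g(q_n)\}$ tight for all $q_n$ with $H(q_n,g)\le c_nn^{-1/2}$.*

Our estimators have deterministic tuning constants which depend on $s,m,B$ and $r_n$. The next theorem limits what data-driven tuning can achieve.

**Theorem 2.3.** *Let $g_0\in\mathcal G(s,m,B)$ satisfy both inequalities of (2.3) strictly, and let $0<r_n\le R_n\to0$. Suppose the same estimators, with $g$ unknown, are efficient at radius $R_n$ over $\{g_0\}$ and at radius $r_n$ over $\mathcal G(s,m,B)$. Then*
$$r_nR_n^{1-1/s}=o(n^{-1/2}).$$

For $s_m\le s<5/2$ we have $\rho_n^{2-1/s}=n^{-1/2}$, and the critical radius for any $s'>s$ is polynomially larger. Hence no single sequence of estimators comes within logarithmic factors of the critical radii for both $s$ and $s'$.

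## 3. Estimation below the critical radius

Let $\rho$ denote $\rho_n^0$ if $g$ is known and $\rho_n$ otherwise, and let $r=r_n=o(\rho)$. By enlarging $r$ we may assume $r\ge\rho/\log n$. Put
$$\gamma=r/\rho,\qquad N=\lceil\gamma n\rceil,\qquad M=n^{-1/2}\rho^{-2},\qquad\delta=\gamma^{-1/2}n^{-1/2}\rho^{-1}.$$
Since $n^{1/2}\rho$ grows polynomially and $\rho\lesssim\rho_n^0$,
$$\delta\to0,\quad M\rho\to0,\quad M=o(n^{1/2}),\quad N^{-1/2}=o(r),\quad\rho^{s\wedge2}=o(n^{-1/2}).\tag{3.1}$$

Divide the sample into blocks of sizes $N$, $2N$ and $n-3N\sim n$. Our estimators are translation equivariant. In analyzing them we therefore take $\theta_n=0$, fix arbitrary sequences $g=g_n$ and $q=q_n$ as in (2.2), and drop the index $n$.

### 3.1. Preliminary estimator

Let $\chi(x)$ be $x$ clipped to $[-3B,3B]$. Let $\tilde\theta$ be Huber's estimator from the first block, that is, the midpoint of the set of roots of $\sum\chi(X_j-\tau)=0$. Chebyshev's inequality gives $G(|x|<2B)\ge3/4$, so
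$$-\operatorname{sgn}(\tau)\int\chi(x-\tau)g(x)\,dx\ge\tfrac34\min(|\tau|,B).\tag{3.2}$$
Replacing $g$ by $q$ changes the integral by at most $6Br$. By monotonicity in $\tau$,
$$\tilde\theta=O_P(r+N^{-1/2})=O_P(r).$$
Given the first block, the residuals $X_j-\tilde\theta$ of the second block are i.i.d., with a density at distance at most $r+B|\tilde\theta|=O_P(r)$ from $g$.

### 3.2. One-step estimator

Let $\psi$ be a function computed from these residuals, and let $\Psi(\tau)$ be the average of $\psi(X_j-\tau)$ over the third block. Define
$$\hat I=\rho^{-1}\{\Psi(\tilde\theta)-\Psi(\tilde\theta+\rho)\},\qquad\hat\theta_n=\tilde\theta+\Psi(\tilde\theta)/\hat I,\tag{3.3}$$
with $\hat\theta_n=\tilde\theta$ if $\hat I=0$. We require the following.

(A1) $\psi$ is odd and $|\psi|\le M$.

(A2) $\|(\psi-\ell)u\|=o_P(1)$.

(A3) $\langle(\psi-\ell)u,w\rangle=O_P(\delta)$ for every sequence of functions $w$ with $\|w\|\le1$ which depend on the data only through the first block.

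Condition (A3) asks for a rate in one direction at a time. This will let us accept a large variance in $\psi$ in exchange for a smaller bias.

**Theorem 3.1.** *If* (A1)–(A3) *hold, the estimator* (3.3) *satisfies* (2.2).

The proof is in Sect. 5.1.

## 4. Score estimators and further examples

Sections 4.1–4.3, together with Theorem 3.1, prove the sufficiency in Theorem 2.1.

### 4.1. Known density

Let $\omega(t)$ equal $t^{1-s}$, $t^{-3/2}(\log t)^{1/2}$ or $t^{-3/2}$ according as $s<5/2$, $s=5/2$ or $s>5/2$.

**Lemma 4.1.** *If $u\ge0$ and $\|u\|_s\le B$, then $\|(|u'|-tu)_+\|\lesssim\omega(t)$ for $t\ge2$.*

The proof is in Sect. 5.2. The case $s=2$ also follows from the inequality $\int u'^4/u^2\lesssim\int u''^2$ of Lions and Villani (1995).

Let $\psi$ be $\ell$ clipped to $[-M,M]$. Substituting $\rho=\rho_n^0$ shows, in each of the three cases, that
$$\omega(M)\asymp M\rho\le\delta.\tag{4.1}$$
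Thus $\|(\psi-\ell)u\|\lesssim\delta$, and (A1)–(A3) hold.

### 4.2. Unknown density, $s\ge s_m$

We use the following standard result on robust selection [Birgé (2006); see also Baraud et al. (2017)]. For any finite set $S$ of densities there is an $S$-valued estimator $\hat g$ such that, for $N$ i.i.d. observations from any density $p$,
$$EH^2(p,\hat g)\le C\Big\{\min_{g\in S}H^2(p,g)+\frac{1+\log|S|}{N}\Big\},$$
where $C$ is universal.

The class $\mathcal G(s,m,B)$ contains a Hellinger $\varepsilon$-net with $\log|S|\lesssim\varepsilon^{-1/s-2/m}$. To see this, put $D=B\varepsilon^{-2/m}$ and multiply $u$ by a smooth cutoff which equals one on $[-D,D]$ and vanishes outside $[-2D,2D]$. This changes $u$ by at most $\varepsilon$ in $L^2$. An $L^2$-isometric dilation maps the resulting functions into a Sobolev ball of radius $O(D^s)$ on $[-2,2]$. A Sobolev ball of order $s$ and radius $R$ on a fixed interval has $\varepsilon$-entropy $O((R/\varepsilon)^{1/s})$ [Birman and Solomjak (1967)], which gives the claim.

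Take $\varepsilon=N^{-s/d}$ and apply the selection rule to $N$ of the residuals. We have $n^{-s/d}\lesssim\rho$: for $s<5/2$ this is the inequality $d\le4s-2$, and for $s\ge5/2$ it follows from $s/d\ge10/29>5/16$. Hence $\hat u=\hat g^{1/2}$ satisfies
$$\|\hat u-u\|=O_P(r+N^{-s/d})=O_P(\gamma^{-1/2}\rho).$$

Let $\psi$ be the score $\hat\ell$ of $\hat g$, clipped to $[-M,M]$. Lemma 4.1 and interpolation between $\|\cdot\|$ and $\|\cdot\|_s$ give
$$\begin{aligned}\|(\psi-\ell)u\|&\le M\|u-\hat u\|+\|(\psi-\hat\ell)\hat u\|+2\|\hat u'-u'\|\\&\lesssim M\|u-\hat u\|+\omega(M)+\|u-\hat u\|^{1-1/s}.\end{aligned}$$
This is $O_P(\delta)$, by (4.1) and $\rho^{2-1/s}\le n^{-1/2}$. So (A1)–(A3) hold.

### 4.3. Unknown density, $s<s_m$

In this range we must use regions where a typical smoothing window is empty. Put
$$b=(N\log n)^{-1/d},\qquad D=Bb^{-2s/m}.$$
Then $b^{s-1}\le\delta$. Since $d>4s-2$, there is $\eta=\eta(s,m)>0$ such that, for large $n$,
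$$\rho b^{-s}\le n^{-\eta},\qquad b^{s-1}\le n^{-\eta}.\tag{4.2}$$
Put $T=\eta\log n$.

Retain a Poisson number, with mean $N$, of the $2N$ residuals. If this number exceeds $2N$, set $\psi=0$. That event has probability tending to zero, so we may treat the retained points as a Poisson process given the first block.

Let $K_+$ and $K_-$ count the retained points in $(x,x+b]$ and $[x-b,x]$, and let $K=K_++K_-$. With $\mathcal L_k$ the Laguerre polynomial of degree $k$, define
$$\psi_0(x)=-\frac2b\,\frac{K_+-K_-}{K}\,\{1-2^{-K}\mathcal L_K(T)\}\,1\{|x|\le D\},\tag{4.3}$$
where $0/0=0$. Finally, let $\psi(x)=\{\psi_0(x)-\psi_0(-x)\}/2$.

**Lemma 4.2.** *For $1<s<s_m$ and large $n$, this $\psi$ satisfies* (A1)–(A3).

The proof is in Sect. 5.3.

### 4.4. Two further examples

In a model with efficient score $l^*$ and efficient information $I_*$, Park's functional is $\theta_f(q)=\theta+2I_*^{-1}\int l^*f^{1/2}q^{1/2}$. Efficiency at radius $r_n$ is defined by (2.2) with $I_*$ in place of $I$, and $q$ ranges over joint densities.

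*Two sample shift.* Here $f(x,y)=g(x)g(y-\theta)$, where $g$ satisfies (2.3) but need not be symmetric. We have $l^*=\{\ell(y-\theta)-\ell(x)\}/2$ and $I_*=I/2$.

*Regression.* Here $f(x,y)=h(x)g(y-\theta a(x))$, where $g\in\mathcal G(s,m,B)$, the density $h$ is known, and $a$ is a known bounded real function with $\int a^2h>0$. We have $l^*=a(x)\ell(y-\theta a(x))$ and $I_*=I\int a^2h$.

**Theorem 4.1.** *Theorem 2.1 holds in both models, with the same $\rho_n^0$ and $\rho_n$.*

The proof is in Sect. 7.

## 5. Proofs of the upper bounds

### 5.1. Proof of Theorem 3.1

Plancherel's theorem gives $\|u'(\cdot-\tau)-u'\|\lesssim|\tau|^{(s-1)\wedge1}$ and
$$\langle u'(\cdot-\tau),u\rangle=\int\xi\sin(\xi\tau)|\mathcal Fu|^2d\xi=\tau I/4+O(|\tau|^{s\wedge2}).$$
Writing $q^{1/2}=u+(q^{1/2}-u)$, we obtain
$$-4\langle u'(\cdot-\tau),q^{1/2}\rangle=I\{\theta_g(q)-\tau\}+O\{(r+|\tau|)^{s\wedge2}\}.\tag{5.1}$$

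Let $\tau$ be $\tilde\theta$ or $\tilde\theta+\rho$, and put $w=q^{1/2}(\cdot+\tau)-u$, so that $\|w\|\le r+B|\tau|$. Condition on the first two blocks. Since $\int\psi g=0$, the conditional mean of $\Psi(\tau)$ is
$$\int\psi(u+w)^2=-4\langle u',w\rangle+2\langle(\psi-\ell)u,w\rangle+\int\psi w^2 .$$
The first term on the right is the left side of (5.1). Let $\xi_\tau$ be $\Psi(\tau)$ minus its conditional mean, and put $e=r+|\tau|$. By (A1) and (A3),
$$\Psi(\tau)=I\{\theta_g(q)-\tau\}+\xi_\tau+O_P(e\delta+Me^2+e^{s\wedge2}).\tag{5.2}$$

The conditional mean is $o_P(1)$, and
$$\|\psi(u+w)-\ell u\|\le\|(\psi-\ell)u\|+M\|w\|=o_P(1).$$
Thus the summands of $\Psi(\tau)$ have conditional variance $I+o_P(1)$. They are bounded by $M=o(n^{1/2})$, so the Berry–Esseen theorem gives $(n/I)^{1/2}\xi_\tau\Rightarrow N(0,1)$.

At $\tau=\tilde\theta$ the remainder in (5.2) is $o_P(n^{-1/2})$, by (3.1) and the identities $r\delta=\gamma^{1/2}n^{-1/2}$ and $Mr^2=\gamma^2n^{-1/2}$. At $\tau=\tilde\theta+\rho$ it is $O_P(\rho\delta)$, and $\rho\delta\ge n^{-1/2}$. Consequently $\hat I=I+O_P(\delta)$ and $\Psi(\tilde\theta)=O_P(r)$. It follows that
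$$\hat\theta_n=\tilde\theta+\Psi(\tilde\theta)/I+O_P(r\delta)=\theta_g(q)+\xi_{\tilde\theta}/I+o_P(n^{-1/2}).\qquad\square$$

To justify the remark after Theorem 2.1, let $\tau$ minimize $H(q,g(\cdot-\tau))$. Then $H(g,g(\cdot-\tau))\le2r$, and (3.2) gives $\tau=O(r)$. The left side of (5.1) vanishes at $\tau$, so $\tau-\theta_g(q)=O(r^{s\wedge2})$. This is $o(n^{-1/2})$ for $r\le\rho_n^0\log n$, which covers all radii used in the proof of Theorem 2.1.

### 5.2. Proof of Lemma 4.1

Define a seminorm by $[v]^2=\sup\sum_i|v(x_i')-v(x_i)|^2$, the supremum being over finite families of nonoverlapping intervals $[x_i,x_i']$. From $(\alpha-\beta)^2\le2\big|\alpha|\alpha|-\beta|\beta|\big|$ we get
$$[v]^2\le4\|v\|\,\|v'\|.\tag{5.3}$$

*Step 1.* Let $w>0$ be twice continuously differentiable, with $w,w'\to0$ at $\pm\infty$, and put $y=w'/w$. We claim that for $t>0$,
$$\int_{\{|y|>2t\}}w^2\lesssim t^{-5}[w'']^2.\tag{5.4}$$
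By reflection it suffices to treat $\{y>2t\}$.

Let $E=(\alpha,\beta)$ be a component of $\{w'>0\}$, and let $V_E$ be the seminorm of $w''$ restricted to the closure of $E$. We have $\beta<\infty$ and $w''(\beta)\le0$, so $w''\le V_E$ on $E$. Hence
$$w'(x)^2=2\int_\alpha^xw''w'\le2V_E\,w(x),\qquad x\in E.\tag{5.5}$$

Take finitely many components of $E\cap\{y>t\}$ which meet $\{y>2t\}$, and let $x_1<\dots<x_k$ be their right endpoints. On each of them $(w^2)'\ge2tw^2$, so the integral of $w^2$ over the $i$th is at most $w(x_i)^2/(2t)$.

At $x_i$ we have $y=t$ and $y'\le0$. Since $w''=(y'+y^2)w$, this gives $w''(x_i)\le t^2w(x_i)$. For $i<k$, let $x_i'\in(x_i,x_{i+1})$ be the first point after $x_i$ at which $y=2t$. There $y'\ge0$, so $w''(x_i')\ge4t^2w(x_i')\ge4t^2w(x_i)$. Therefore
$$3t^2w(x_i)\le w''(x_i')-w''(x_i),\qquad i<k,$$
while $t^2w(x_k)\le2V_E$ by (5.5). Thus $\sum_iw(x_i)^2\le5t^{-4}V_E^2$. Since $\sum_EV_E^2\le[w'']^2$, (5.4) follows.

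Integrating the tail bound (5.4) yields
$$\|(|w'|-tw)_+\|\lesssim t^{-3/2}[w''].\tag{5.6}$$

*Step 2.* Let $u_j$ be the part of $u$ with frequencies $2^{j-1}\le|\xi|<2^j$, or $|\xi|<1$ if $j=0$. Choose $k$ with $2^{k-1}<t\le2^k$, and put $p=\sum_{j\le k}u_j$ and $e=u-p$. Then $\|e\|\lesssim t^{-s}$ and $\|e'\|\lesssim t^{1-s}$. By (5.3) and the Cauchy–Schwarz inequality,
$$[p'']\lesssim\sum_{j\le k}2^{5j/2}\|u_j\|\lesssim\Big(\sum_{j\le k}2^{(5-2s)j}\Big)^{1/2}\lesssim t^{3/2}\omega(t).$$

The function $p$ may be negative, so we add a majorant of $|e|$. With $\phi$ the standard normal density, set
$$z=5(|e|+|e'|/t)*\{t\phi(t\,\cdot)\}+t^{-s}\phi .$$
Since $|e(x)|\le t\int_x^{x+1/t}(|e|+|e'|/t)$ and $5\phi(1)>1$, we have $z>|e|$. Also $\|z^{(j)}\|\lesssim t^{j-s}$ for $0\le j\le3$, so $[z'']\lesssim t^{5/2-s}$ by (5.3).

Thus $w=p+z$ satisfies the hypotheses of Step 1, with $[w'']\lesssim t^{3/2}\omega(t)$. By (5.6),
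$$\|(|u'|-tu)_+\|\le\|(|w'|-tw)_+\|+\|u'-w'\|+t\|u-w\|\lesssim\omega(t).\qquad\square$$

### 5.3. Proof of Lemma 4.2

We use the classical facts [Szegő (1975)] that, for $T,z>0$,
$$|\mathcal L_k(T)|\le e^{T/2},\qquad\sum_k\mathcal L_k(T)\frac{z^k}{k!}=e^zJ_0(2\sqrt{Tz}),\qquad|J_0(z)|\le\min(1,z^{-1/2}),$$
where $J_0$ is the Bessel function. If $K$ is Poisson with mean $\lambda$, they give
$$\beta(\lambda):=E\,2^{-K}\mathcal L_K(T)=e^{-\lambda/2}J_0(\sqrt{2T\lambda}),\qquad\beta(\lambda)^2\le\min\{1,(T\lambda)^{-1/2}\}.\tag{5.7}$$
Condition (A1) holds for large $n$, because by (4.2)
$$|\psi|/M\le4e^{T/2}(\rho b^{-s})(n^{1/2}\rho b^{s-1})\le4n^{-\eta/2}\gamma^{-1/2}\to0 .$$

Condition on the first block and put $v=q^{1/2}(\cdot+\tilde\theta)$. We work on the event $\|v-u\|\le\rho$, whose probability tends to one.

*Bias.* Let $\mu$ be the measure with density $\ell^2g$. Since $s<2$ and $\mu$ has bounded mass, Lemma 4.1 gives $\mu(|\ell|>t)\lesssim t^{2-2s}$ for all $t>0$. Hence $\mu(A)\lesssim t^2G(A)+t^{2-2s}$ for any set $A$. Optimizing this bound in $t$, and integrating the tail bound, we get
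$$\mu(A)\lesssim G(A)^{1-1/s},\qquad\int\min(1,b^4\ell^4)\,d\mu\lesssim b^{2s-2}.\tag{5.8}$$

For $y\in[-1,1]$ put
$$v_x(y)=v(x+by),\qquad p_x(y)=u(x)+bu'(x)y,\qquad e_x=v_x-p_x,$$
and let $|\cdot|_2$ be the norm of $L^2[-1,1]$. By Plancherel's theorem, $|e^{iz}-1-iz|\lesssim|z|^s$ and (4.2),
$$\int|e_x|_2^2\,dx\lesssim\rho^2+b^{2s}\lesssim b^{2s}.\tag{5.9}$$

Let $\Lambda(v)=\int_{-1}^1\operatorname{sgn}(y)v(y)^2dy/|v|_2^2$, with $\Lambda(0)=0$. The count $K$ in (4.3) is Poisson with mean $\lambda_x=Nb|v_x|_2^2$, and given $K$ the count $K_+$ is binomial. As $\mathcal L_0=1$,
$$E\psi_0(x)=-(2/b)\Lambda(v_x)\{1-\beta(\lambda_x)\},\qquad|x|\le D.\tag{5.10}$$

We have $|\Lambda(v)-\Lambda(p)|\le4|v-p|_2/|p|_2$. For $p(y)=a_0+a_1y$ with $a_0>0$, direct calculation gives
$$|p|_2^2=2a_0^2+\tfrac23a_1^2,\qquad a_0\Lambda(p)-a_1=-\frac{a_1^3}{3a_0^2+a_1^2}.$$
Taking $p=p_x$, we find
$$|(2/b)\Lambda(v_x)+\ell(x)|\,u(x)\lesssim|e_x|_2/b+|\ell(x)|\,u(x)\min\{1,b^2\ell(x)^2\}.\tag{5.11}$$
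By (5.8) and (5.9), the right side has $L^2$ norm $O(b^{s-1})$.

Next we bound $\int_{-D}^D\beta(\lambda_x)^2d\mu(x)$. Where $|e_x|_2\ge|p_x|_2/2$ we have $|\ell|u\lesssim|e_x|_2/b$, so this set contributes $O(b^{2s-2})$. Elsewhere $|v_x|_2\ge u(x)/2$, so $T\lambda_x\gtrsim g(x)/\kappa$ with $\kappa=b^{2s}/D$. By (5.7) and (5.8), the contribution of this second set is at most a constant times
$$\int_{-D}^D\min\{1,(\kappa/g)^{1/2}\}\,d\mu=\int_0^1\mu(|x|\le D,\ g<\kappa t^{-2})\,dt\lesssim\int_0^1(b^{2s}t^{-2})^{1-1/s}dt\lesssim b^{2s-2}.$$
The last integral converges because $s<2$.

Finally, $G(|x|>D)\le b^{2s}$, so $\mu(|x|>D)\lesssim b^{2s-2}$. Combining these bounds with (5.10) and (5.11) gives
$$\|(E\psi_0-\ell)u\|\lesssim b^{s-1}.\tag{5.12}$$

*Variance.* Given $K$, the mean square of $(K_+-K_-)/K-\Lambda(v_x)$ is at most $2/(K+1)$. Also $E\,4^{-K}\mathcal L_K(T)^2\le e^{T-3\lambda_x/4}$. Thus
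$$\operatorname{Var}\psi_0(x)\lesssim e^Tb^{-2}/(1+\lambda_x).$$
Let $A_k=[kb,(k+1)b)$. For $x\in A_k$ we have $\lambda_x\ge N\int_{A_k}v^2$. Using $u^2\le2v^2+2(u-v)^2$, we get
$$V_k:=\int_{A_k}g\operatorname{Var}\psi_0\lesssim e^Tb^{-2}\Big\{N^{-1}+\int_{A_k}(u-v)^2\Big\}.$$
Only $O(D/b)$ of the $V_k$ are nonzero, and $D/(bN)=Bb^{2s}\log n$. By (4.2) and $N^{-1}\le\rho^2$,
$$\sum_kV_k\lesssim e^Tb^{2s-2}\log n\to0,\qquad\max_kV_k\lesssim e^Tb^{-2}\rho^2\le b^{2s-2}.$$
The first bound and (5.12) give (A2) for $\psi_0$.

The restrictions of $\psi_0$ to $A_k$ and $A_{k'}$ are independent when $|k-k'|\ge3$. So for $\|w\|\le1$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\langle\psi_0u,w\rangle\le5\sum_kV_k\int_{A_k}w^2\lesssim b^{2s-2}.$$
With (5.12) and $b^{s-1}\le\delta$, this gives (A3) for $\psi_0$. Both conditions pass to $\psi$, since $(\psi-\ell)u$ is the odd part of $(\psi_0-\ell)u$. $\square$

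## 6. Proofs of the lower bounds

**Lemma 6.1.** *Let $I$ be bounded away from zero and infinity on $\mathcal G$. Let $\pi_n^+$ and $\pi_n^-$ be priors on pairs $(g,q)$ whose induced laws for an $n$-sample from $q$ have total variation distance tending to zero. Suppose there are numbers $a_n$ and $\Delta_n\ge0$ such that, with $\pi_n^\pm$-probability tending to one,*
$$g\in\mathcal G,\qquad H(q,g)\le r_n,\qquad\pm\{\theta_g(q)-a_n\}\ge\Delta_n .$$
*Then efficiency at radius $r_n$ implies $n^{1/2}\Delta_n\to0$, and tightness in (2.2) along all sequences implies $n^{1/2}\Delta_n=O(1)$. If both priors fix the same $g$, this also holds when $g$ is known. The assertions remain valid along subsequences.*

*Proof.* Convergence, or tightness, along all sequences is uniform. Under efficiency, for some $c>0$, the event $\{\hat\theta_n>a_n\}$ has probability at least $\Phi(cn^{1/2}\Delta_n)-o(1)$ under one mixture and at most $\Phi(-cn^{1/2}\Delta_n)+o(1)$ under the other. Under tightness, these probabilities tend to one and zero along any subsequence on which $n^{1/2}\Delta_n\to\infty$. In either case their difference must tend to zero. $\square$

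Fix a smooth even function $u_*\ge0$ supported in $[-1,1]$, with $\|u_*\|=1$. In proving the necessity in Theorem 2.1, we may decrease $r=r_n$ so that it is at most $\log n$ times the critical radius in question.

### 6.1. Known density

We use a fine random perturbation, in the spirit of Ritov and Bickel (1990). Fix $g$ and an interval $A=[x_1,x_2]$ with $0<G(A)\le r^2$. Cut $A$ into $2k$ intervals of equal $G$-mass and group them in consecutive pairs. Independently for each pair, let $q=2g$ on one member, chosen by a fair coin, and $q=0$ on the other. Let $q=g$ off $A$. Then $H^2(q,g)=(2-\sqrt2)G(A)\le r^2$.

The mixture density of the sample equals $\prod g(X_j)$ unless two observations fall in the same pair. Its total variation distance from $G^n$ is therefore at most $n^2/k$. Moreover,
$$E\theta_g(q)=(2-\sqrt2)I^{-1}\{g(x_2)-g(x_1)\},$$
and the Cauchy–Schwarz inequality on each pair gives $\operatorname{Var}\theta_g(q)=O(1/k)$. Take $k$ sufficiently large, and let the other prior be the point mass at $q=g$. Lemma 6.1 then applies with
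$$\Delta_n\asymp|g(x_2)-g(x_1)|.\tag{6.1}$$

Let $z\ge0$ be smooth and supported in $[-1,1]$, with $z(y)=y^2$ for $|y|\le1/2$. Take $u(x)$ proportional to $u_*(x)+v(|x|-3)$ and $A=[3,3+b/2]$, with the following choices of $v$ and $b$.

- If $s<5/2$, let $b=r^{1/s}$ and $v=b^{s-1/2}z(\cdot/b)$. Then $\Delta_n\asymp r^{2-1/s}$.
- If $s>5/2$, let $b=r^{2/5}$ and $v=z$. Then $\Delta_n\asymp r^{8/5}$.
- If $s=5/2$, let $p$ be the least positive integer with $p2^{-5p}\le r^2$. Put $b=2^{-p}$ and $v=p^{-1/2}\sum_{j=1}^pz_j$, where $z_j=4^{-j}z(2^j\cdot)$. Then $v(y)=p^{1/2}y^2$ on $[0,b/2]$, so $\Delta_n\asymp pb^4\asymp r^{8/5}\{\log(1/r)\}^{1/5}$.

In each case $G(A)\le r^2$ and $\|v\|_s$ is bounded, so $g\in\mathcal G(s,m,B)$ for $B\ge B_0$. In the third case the norm is bounded because, for $i\le j$, the Sobolev inner product of order $5/2$ of $z_i$ and $z_j$ is at most $\|z_i\|_3\|z_j\|_2\lesssim2^{(i-j)/2}$ in absolute value.

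Each of these orders of $\Delta_n$ equals $n^{-1/2}$ at $r=\rho_n^0$. This proves the negative assertions of Theorem 2.1(a), and those of (b) for $s\ge s_m$.

*Proof of Theorem 2.2.* We may assume $c_n\le n^{1/4}$. Choose $n_j\uparrow\infty$ with $\sum1/c_{n_j}<\infty$, and put $r_j=c_{n_j}n_j^{-1/2}$ and $b_j=r_jc_{n_j}^{1/2}\le1$. Let $u(x)$ be proportional to
$$u_*(x)+\sum_{j\ge1}r_jb_j^{-1/2}z\{(|x|-3j)/b_j\}.$$
Since $\sum r_j^2/b_j^2<\infty$, this defines a density with finite information. Apply (6.1) at sample size $n_j$ with $A=[3j,3j+b_j/2]$. It gives $n_j^{1/2}\Delta_{n_j}\asymp c_{n_j}^{1/2}\to\infty$. $\square$

### 6.2. Unknown density, $s<s_m$

We construct priors with $\Delta_n\asymp n^{-1/2}r/\rho_n$. By Lemma 6.1 this completes the proof of Theorem 2.1. Put
$$b=(n\log n)^{-1/d},\qquad J=\lfloor b^{-1-2s/m}\rfloor\asymp b^{2s}n\log n,\qquad a=crb^{-s},$$
where $c>0$ is a small constant. Since $d>4s-2$ and $r\le\rho_n\log n$, we have $a\to0$.

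*Random masses and signs.* Let $L=\lceil2\log n\rceil$, $\lambda^*=L/(16e^2)$ and $\lambda_*=\lambda^*/L^2$. Let $z_0,\dots,z_L$ be the extremal points of the Chebyshev polynomial of degree $L$ on $[\lambda_*,\lambda^*]$. Let $w_k$ be the Lagrange weights for which $\sum w_kp(z_k)=p(0)$ for all polynomials $p$ of degree at most $L$. The $w_k$ alternate in sign, so taking for $p$ the Chebyshev polynomial gives
$$\sum|w_k|=\cosh\Big(L\log\frac{L+1}{L-1}\Big)<5 .$$
Let $(\lambda,\sigma)$ equal $(z_k,\operatorname{sgn}w_k)$ with probability $\lambda_*|w_k|/(5z_k)$, and $(0,1)$ with the remaining probability. Then
$$E\lambda\le\lambda_*,\quad E\lambda^2\le L^2\lambda_*^2,\quad E\sigma\lambda=\lambda_*/5,\quad E\sigma\lambda^j=0\ \ (2\le j\le L+1).\tag{6.2}$$

*Random shapes.* Let $\varphi\ge0$ be smooth and supported in $(0,1)$, with $\|\varphi\|=1$. For $|\alpha|\le1/2$ define the nonnegative functions
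$$\varphi_{1,\alpha}(y)=\sqrt2\,\varphi(y)\cos\Big(\frac{1+y}2+\alpha\Big),\qquad\varphi_{2,\alpha}(y)=\sqrt2\,\varphi(y)\sin\Big(\frac{1+y}2+\alpha\Big).$$
Let $\epsilon$ be uniform on $\{1,2\}$ and independent of $(\lambda,\sigma)$. The addition formulas give
$$E\varphi_{\epsilon,\alpha}^2=\varphi^2,\qquad E\langle\varphi_{\epsilon,0}',\varphi_{\epsilon,\alpha}\rangle=\tfrac12\sin\alpha .\tag{6.3}$$
Thus $\alpha$ moves Park's functional without changing the average intensity.

*The priors.* Take independent copies $(\lambda_i,\sigma_i,\epsilon_i)$, $1\le i\le J$, put $x_i=1+(i-1)b$, and define
$$U(x)=u_*(x)+\sum_{i=1}^J\Big(\frac{\lambda_i}{nb}\Big)^{1/2}\varphi_{\epsilon_i,0}\Big(\frac{|x|-x_i}b\Big).$$
Define $V_\pm$ in the same way, except that $\varphi_{\epsilon_i,\pm\sigma_ia}$ replaces $\varphi_{\epsilon_i,0}$ for $x>0$. The two priors are the laws of
$$(g,q)=(U^2/\|U\|^2,\ V_\pm^2/\|V_\pm\|^2).$$

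We have $J\lambda_*/n\asymp b^{2s}$ and $L^2/J\to0$. By (6.2) and Chebyshev's inequality, $W=n^{-1}\sum\lambda_i\lesssim b^{2s}$ with probability tending to one. The summands of $U$ have disjoint supports, so $\|U-u_*\|_t\lesssim b^{-t}W^{1/2}$ for integers $t\ge0$, and by interpolation for $t=s$. They are supported in $|x|\le1+b^{-2s/m}$ and have total mass $O(W)$.

On this event, therefore, $g\in\mathcal G(s,m,B)$ for $B\ge B_0$, the norms $\|U\|$ and $\|V_\pm\|$ lie in $[1,1+o(1)]$, and $\|U'\|\asymp1$. Also
$$H(q,g)\le2\|U-V_\pm\|\lesssim aW^{1/2},$$
which is at most $r$ if $c$ is small.

*Separation.* We have $\theta_g(q)=-\|U\|\,\|V_\pm\|^{-1}\|U'\|^{-2}\langle U',V_\pm\rangle$, where
$$\langle U',V_\pm\rangle=\frac1{nb}\sum_i\lambda_i\langle\varphi_{\epsilon_i,0}',\varphi_{\epsilon_i,\pm\sigma_ia}\rangle .$$
By (6.2) and (6.3), this has mean $\pm J\lambda_*\sin(a)/(10nb)$. Each inner product in the sum is $O(a)$, so the ratio of the variance to the squared mean is $O(L^2/J)\to0$. After labelling the priors suitably, the separation in Lemma 6.1 holds with $a_n=0$ and
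$$\Delta_n\asymp ab^{2s-1}\asymp rb^{s-1}=n^{-1/2}r/\rho_n .$$

*Indistinguishability.* A Poisson process with intensity $2nV_\pm^2$ has at least $n$ points with probability tending to one, uniformly in $V_\pm$. Given this event, $n$ of its points chosen at random without replacement form a sample from $q$. It therefore suffices to compare the two mixtures of Poisson processes. They agree on $[-1,1]$ and are independent across the $J$ pairs of cells $\pm[x_i,x_i+b]$.

Rescale one pair of cells to two copies of $[0,1]$. The intensity there is $2\lambda k_{\epsilon,\pm\sigma}$, where $k_{\epsilon,\sigma}$ has density $\varphi_{\epsilon,0}^2$ on one copy and $\varphi_{\epsilon,\sigma a}^2$ on the other. Its mass $|k_{\epsilon,\sigma}|$ is at most $4$.

Regard $k_{\epsilon,\sigma}$ as a measure on one-point configurations, and put $\nu_{\epsilon,\sigma}=k_{\epsilon,\sigma}-|k_{\epsilon,\sigma}|\delta_\emptyset$. This signed measure has norm at most $8$. If $*$ denotes convolution under superposition of configurations, the Poisson law with intensity $2\lambda k_{\epsilon,\sigma}$ is $\sum_j(2\lambda)^j\nu_{\epsilon,\sigma}^{*j}/j!$. The difference between the two mixtures on this pair of cells is thus
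$$\sum_{j\ge0}\frac{2^j}{j!}\,E(\sigma\lambda^j)\,E\big(\nu_{\epsilon,1}^{*j}-\nu_{\epsilon,-1}^{*j}\big).$$

The term $j=0$ is zero. The term $j=1$ vanishes by (6.3), and the terms $2\le j\le L+1$ vanish by (6.2). The remainder has norm at most
$$2\sum_{j>L+1}\frac{(16\lambda^*)^j}{j!}\le2\sum_{j>L+1}e^{-j}\le n^{-2}.$$
Summing over the $J\le n$ pairs shows that the total variation distance tends to zero. $\square$

### 6.3. Proof of Theorem 2.3

Put $u_0=g_0^{1/2}$, which is continuous, and $b=R_n^{1/s}$. Choose a smooth even $\zeta\not\equiv0$ with compact support in $\{u_0>0\}$, and set
$$U=u_0+cR_n\zeta\cos(\cdot/b),\qquad V=U+cr_n\zeta\sin(\cdot/b).$$
Note that $\|U-u_0\|_s=O(c)$. For small fixed $c>0$ and large $n$, both functions are nonnegative and $g_1=U^2/\|U\|^2$ lies in $\mathcal G(s,m,B)$. Moreover, $q=V^2/\|V\|^2$ satisfies $H(q,g_1)\le r_n$ and $H(q,g_0)\le R_n$.

We have $\langle u_0',\zeta\sin(\cdot/b)\rangle=o(b^{s-1})$. This is clear for Schwartz functions in place of $u_0$, and it extends by density because $\|\zeta\sin(\cdot/b)\|_{1-s}=O(b^{s-1})$. Since $U$ is even, it follows that
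$$\langle u_0',V\rangle=o(r_nb^{s-1}),\qquad\langle U',V\rangle=-\{\tfrac12c^2\|\zeta\|^2+o(1)\}\,r_nb^{s-1}.$$
Hence $\theta_{g_1}(q)-\theta_{g_0}(q)\asymp r_nR_n^{1-1/s}$. The pairs $(g_0,q)$ and $(g_1,q)$ give the same sampling law, and (2.2) holds for both. The argument of Lemma 6.1 shows that the difference of the two centerings is $o(n^{-1/2})$. $\square$

## 7. Proof of Theorem 4.1

*Upper bounds.* In the two sample model, compute $\tilde\theta$ from the differences $Y_j-X_j$, with $2B$ in place of $B$. Compute $\psi$ from the $X_j$ of the second block, without taking the odd part and with a net of the nonsymmetric class. In Sects. 4.1–4.3 symmetry served only to make $\psi$ odd, so (A2), (A3) and $|\psi|\le M$ still hold. Let $\Psi(\tau)$ be the average of $\psi(Y_j-\tau)-\psi(X_j)$ over the third block.

In the regression model, let $\tilde\theta$ solve $\sum a(X_j)\chi(Y_j-\tau a(X_j))=0$. The left side is monotone in $\tau$. Under the model each summand has expected slope at most $-\frac34\int a^2h$ near the true value, so again $\tilde\theta=O_P(r)$. Compute $\psi$ from the residuals $Y_j-\tilde\theta a(X_j)$, and let $\Psi(\tau)$ be the average of $a(X_j)\psi(Y_j-\tau a(X_j))$.

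In both models the data used for $\psi$ have a density within $O_P(r)$ of $g$, since a measurable map cannot increase Hellinger distance. The summands of $\Psi(\tau)$ have mean zero under the model density $f_\tau$ with parameter $\tau$. Expand their mean under $q$ in $w=q^{1/2}-f_\tau^{1/2}$, as in Sect. 5.1. The quadratic term is $O(M\|w\|^2)$. Replacing $\psi$ by $\ell$ in the linear term costs $2\langle(\psi-\ell)u,\tilde w\rangle$, where, respectively,
$$\tilde w(z)=\int u(x)\{w(x,z+\tau)-w(z,x+\tau)\}\,dx,\qquad\tilde w(z)=\int a(x)h^{1/2}(x)\,w(x,z+\tau a(x))\,dx .$$
In both cases $\|\tilde w\|\lesssim\|w\|$, so (A3) applies.

The two Plancherel estimates preceding (5.1) now give (5.2), with $\theta_f(q)$ in place of $\theta_g(q)$. The slope is $I$ in the first model and $I_*$ in the second. The variances of the summands are $2I+o_P(1)$ and $I_*+o_P(1)$. In each case the variance divided by the squared slope is $I_*^{-1}+o_P(1)$, and the rest of Sect. 5.1 applies unchanged.

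*Lower bounds.* Let $(g,q_0)$ be drawn from the priors of Sect. 6.1 or 6.2.

In the two sample model take $q(x,y)=g(x)q_0(y)$. The Hellinger distance and the value of Park's functional are the same as for $(g,q_0)$. In Sect. 6.1 the $X$-sample is ancillary. In Sect. 6.2 it is represented by a second Poisson process, with intensity $2nU^2$. This adds two copies of $\varphi_{\epsilon,0}^2$ to $k_{\epsilon,\sigma}$ and doubles the bound on its mass, so the proof holds with $\lambda^*$ halved.

In the regression model take $q(x,y)=h(x)q_0(y)$ where $a(x)\ge0$, and $q(x,y)=h(x)q_0(-y)$ elsewhere. The Hellinger distance is unchanged, and the functional is multiplied by the constant $\int|a|h/\int a^2h$. A sample from $q$ is a known randomization of a sample from $q_0$, so the total variation bounds persist. $\square$
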